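# Blocking optimal packings of matroid bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_1,\dots,M_k$ be matroids on a common ground set, each with a cost function. A packing consists of pairwise disjoint bases, one from each matroid. We ask for a smallest set of elements that meets every minimum cost packing. A polynomial algorithm is known for $k$ copies of a graphic matroid with a common cost function.

We solve the problem in randomized polynomial time, with $k$ part of the input, whenever the matroids belong to a fixed minor-closed class that omits some uniform matroid and, for every prime $p$, some $GF(p)$-representable matroid. In particular, we can find a minimum cut of the union of arbitrarily many such matroids. If either omission is dropped, the problem can be NP-hard. For $k$ copies of a regular matroid with a common cost function, the algorithm is deterministic. The same approach gives a deterministic polynomial algorithm for the cyclic edge-connectivity of a graph.

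**Keywords:** minimum transversal, matroid union, cogirth, minor-closed class, cyclic edge-connectivity

## 1 Introduction

Given matroids $M_1,\dots,M_k$ on a finite set $S$, a **packing** is a sequence $(B_1,\dots,B_k)$ of pairwise disjoint sets such that $B_i$ is a basis of $M_i$. Given also cost functions $c_i:S\to\mathbb{Q}$, a packing is **optimal** if it minimizes $\sum_i c_i(B_i)$. A set $H\subseteq S$ is a **transversal** of a family of packings if it meets $B_1\cup\dots\cup B_k$ for every packing in the family.

A **cut** (or cocircuit) of a matroid is an inclusionwise minimal set that meets every basis. When the costs are zero, a minimum transversal of the packings is a minimum cut of the matroid union $M_1\vee\dots\vee M_k$.

Finding a minimum cut is NP-hard already for one binary matroid, so the matroids have to be restricted. We call a minor-closed class **tame** if it omits some uniform matroid and, for every prime $p$, it omits some $GF(p)$-representable matroid. The following classes are tame:

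- the regular matroids, and every other proper minor-closed class of binary matroids;
- every minor-closed class over a finite field that omits some matroid over the prime subfield;
- the frame matroids, and their duals;
- the real-representable matroids without a fixed uniform minor.

Taking unions destroys tameness. For instance, $U_{k,2k}$ is the union of $k$ matroids of rank one, and it has exponentially many minimum cuts. A minimum cut algorithm for a tame class therefore does not apply to unions of its members.

### 1.1 Related work

Bérczi, Bernáth, Király and Pap [1, Theorem 7] gave a polynomial algorithm for blocking minimum cost unions of $k$ edge-disjoint spanning trees. This is our problem for $k$ copies of a graphic matroid with common costs. Király [17] computed the minimum cut of the $k$-fold union of a hypergraphic matroid. It is also noted in [1] that, for $k=1$, blocking optimal bases reduces to minimum cut computations in minors. We know of no earlier polynomial algorithm for $k$ copies of a regular matroid.

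More is known about a single matroid. The minimum cut problem is polynomial for regular matroids [24] and NP-hard over every finite field [3, 25]. It is also NP-hard for planar rigidity matroids [5]. Geelen, Gerards and Whittle [10] conjectured that it is polynomial in every proper minor-closed class of binary matroids. Geelen and Kapadia [11] gave randomized algorithms for perturbed graphic matroids and their duals.

Gurjar and Vishnoi [14] proved that regular matroids have polynomially many near-minimum cuts, and Chandrasekaran, Chekuri and Zhu [2] listed these by random sampling. Cong, Xu and Zhao [4, 6] studied matroids whose minimum cut is within a constant factor of the fractional packing number of bases. This ratio is unbounded already for cographic matroids.

Our proofs borrow several ideas. Searching for a cut that has few elements in some basis of a packing goes back to Karger [16]. Davies, Hatzel, Knauer, McCarty and Ueckerdt [7] used growth rates of minor-closed classes to bound shatter functions. Doubling the size of the smallest cut round by round follows the treatment of cycles by Fenner, Gurjar and Thierauf [9]. Logarithmic girth bounds for matroids close to frame matroids or their duals appear in Nelson and van Zwam [20].

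### 1.2 Our results

Matroids are given by rank oracles, and $k$ is always part of the input.

**Problem 1** (Blocking optimal packings)**.** *Given matroids $M_1,\dots,M_k$ on $S$ that have a packing and are not all of rank zero, and costs $c_1,\dots,c_k:S\to\mathbb{Q}$, find a minimum cardinality transversal of the optimal packings.*

Our main theorem solves this problem and describes all of its solutions.

**Theorem 2.** *For every fixed tame class $\mathcal{M}$, Problem 1 with $M_1,\dots,M_k\in\mathcal{M}$ can be solved in randomized polynomial time. More precisely, with probability at least $1-2^{-|S|}$, the algorithm returns the optimum $\tau$ and sets $X_1,\dots,X_m\subseteq S$ such that*

1. *the minimum transversals are exactly the $\tau$-element subsets of the sets $X_j$, and*
2. *any two of the sets $X_j$ have fewer than $\tau$ common elements.*

Thus the number of minimum transversals is $\sum_j\binom{|X_j|}{\tau}$.

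**Corollary 3.** *A minimum cut of the union of any number of members of a fixed tame class can be found in randomized polynomial time.*

For identical matroids without long line minors, we also give a deterministic reduction to the case $k=1$.

**Theorem 4.** *Let $\mathcal{M}$ be a fixed tame class that omits $U_{2,\ell}$ for some $\ell$. If $M_1=\dots=M_k=M\in\mathcal{M}$ and $c_1=\dots=c_k$, then Problem 1 can be solved in deterministic polynomial time using at most $|S|$ minimum cut computations in minors of $M$. In particular, it is polynomial when $M$ is regular.*

Table 1 collects these results. They settle Problem 1 for every minor-closed class over a finite field, up to the use of randomization.

| Matroids | Complexity of Problem 1 |
|---|---|
| $k$ copies of a graphic matroid, common costs | Polynomial [1] |
| $k$ copies of a regular matroid, common costs | Polynomial (Theorem 4) |
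| Any $k$ members of a fixed tame class | Randomized polynomial (Theorem 2) |
| One $GF(p)$-representable matroid | NP-hard (Section 4.2) |
| One truncation of a graphic matroid | NP-hard (Section 4.2) |

Table 1: The complexity of blocking optimal packings.

The exponents in the running times depend on the class and are large. The conjecture of [10] asks for a deterministic algorithm, and we do not prove it. By Theorem 4, it implies its own extension to $k$-fold unions.

Section 2 prepares tools for a single matroid. The central step is Theorem 13, which passes from one matroid to arbitrarily many. It shows that every set certifying the optimum contains a cut from a polynomial-size list. Submodular minimization then recovers such a set from the cut.

### 1.3 Notation

We follow [21] for matroid terminology and [22] for standard algorithms. We write $n=|S|$, and $\log$ has base 2.

For a matroid $M$ with rank function $r$, let $\lambda(M)$ be the size of a minimum cut, with $\lambda(M)=\infty$ if $r(S)=0$. For $X\subseteq S$, let $M\cdot X=M/(S-X)$. The cuts of $M\cdot X$ are the cuts of $M$ contained in $X$. The rank of $M\cdot X$ is the **co-rank**
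$$t_M(X)=r(S)-r(S-X).$$
The function $t_M$ is monotone and supermodular, and $t_M(X)\ge1$ if and only if $X$ contains a cut. For every basis $B$, the set $B\cap X$ spans $M\cdot X$. The non-negative number $|B\cap X|-t_M(X)$ is the **excess** of $B$ on $X$.

A cut $C$ **$j$-respects** a basis $B$ if $|C\cap B|\le j$. For fixed $j$, all such cuts can be listed in polynomial time. Indeed, the hyperplane $S-C$ is spanned by $B-C$ and at most $j-1$ further elements.

A set family **shatters** $Y$ if every subset of $Y$ is the intersection of $Y$ with a member. Its **VC-dimension** is the largest size of a shattered set. We use two standard facts about a family of VC-dimension at most $\Delta$ on $n$ points (see [15]).

- *Sauer–Shelah lemma.* The family has at most $(n+1)^\Delta$ members.
- *$\varepsilon$-net theorem.* For every $R\ge1$, some set of $O_\Delta(R\log 2R)$ points meets every member of size at least $n/R$.

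## 2 Blocking the bases of one matroid

Fix a tame class $\mathcal{M}$. All constants below may depend on $\mathcal{M}$.

We may assume that $\mathcal{M}$ is closed under duality and direct sums, because the minor-closed class of direct sums of members and their duals is still tame. To see this, let $N\notin\mathcal{M}$ be uniform or $GF(p)$-representable. A large $U_{s,2s}$, or a large projective geometry over $GF(p)$, respectively, is connected and has both $N$ and $N^*$ as minors. Hence it is not in the enlarged class.

The only deep result of matroid theory that we need is the following.

**Theorem 5** (Geelen and Nelson [12, Theorem 1.1])**.** *Let $a$ be a positive integer. Suppose that a minor-closed class does not contain all uniform matroids of rank $a+1$, and does not contain all $GF(q)$-representable matroids for any prime power $q$. Then there is an integer $b\ge1$ such that every member of rank $r$ can be covered by at most $(r+1)^b$ sets of rank at most $a$.*

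The hypothesis holds for $\mathcal{M}$ when $a$ is large enough. We fix such $a$ and $b$.

**Lemma 6.** *Let $M\in\mathcal{M}$, and let a basis $B$ have excess $g$ on $X$. If $|B\cap X|>a(g+1)^b$, then $X$ contains a cut that $(a+1)$-respects $B$.*

*Proof.* Let $N$ be the restriction of $M\cdot X$ to $B\cap X$. It has rank $t_M(X)$, so $N^*$ has rank $g$. By Theorem 5, some set of rank at most $a$ in $N^*$ has more than $a$ elements. Thus $N^*$ has a circuit $D$ with $|D|\le a+1$.

Since $D$ is a cut of $N$, the set $(B\cap X)-D$ spans a hyperplane of $M\cdot X$. The complement of this hyperplane in $X$ is a cut $C$ of $M$ with $C\cap B\subseteq D$. □

We next bound the rank in terms of $n/\lambda(M)$. A polynomial bound comes first, and Lemma 9 improves it.

**Lemma 7.** *If $M\in\mathcal{M}$ has rank $r\ge1$ and $R=n/\lambda(M)$, then $r=O(R^{2b})$.*

*Proof.* Fix a basis $B$. Draw $a+1$ batches, each of $m=\lceil(a+2)R\ln 2r\rceil$ independent uniform elements of $S$. Let $T$ be the set of drawn elements, so $|T|\le s:=(a+1)m$.

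At least $\lambda(M)$ elements lie outside the closure of any non-spanning set. Hence a batch fails to raise the rank of such a set with probability at most $\exp(-m/R)$. For $D\subseteq B$ with $1\le|D|\le a+1$, the set $(B-D)\cup T$ therefore fails to span with probability at most $(a+1)(2r)^{-a-2}$. There are at most $r^{a+1}$ choices of $D$, so for some $T$ all these sets span.

For this $T$, the set $X=S-T$ contains no cut that $(a+1)$-respects $B$. Since $t_M(X)\ge r-s$, the excess of $B$ on $X$ is at most $s$. Lemma 6 gives
$$r-s\le|B\cap X|\le a(s+1)^b.$$
Thus $r=O((R\log 2r)^b)$. As $(\log 2r)^b=O(\sqrt r)$, the lemma follows. □

**Lemma 8.** *There is a constant $\Delta$ such that, for every $M\in\mathcal{M}$, the cuts of size at most $2\lambda(M)$ form a family of VC-dimension at most $\Delta$.*

*Proof.* Suppose that $2^L$ elements are shattered. Index them as $e_J$, where $J\subseteq\{1,\dots,L\}$. The family contains cuts $C_1,\dots,C_L$ such that $e_J\in C_i$ if and only if $i\in J$.

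Let $X=\bigcup_iC_i$ and $N=M\cdot X$. The sets $H_i=X-C_i$ are hyperplanes of $N$. Call $I(e)=\{i:e\in H_i\}$ the pattern of $e\in X$. At least $2^L-1$ different patterns occur.

We have $|X|\le2L\lambda(M)\le2L\lambda(N)$, so $N$ has rank $O(L^{2b})$ by Lemma 7. By Theorem 5, $X$ is covered by $O(L^{2b^2})$ sets of rank at most $a$ in $N$.

Let $F$ be one of these sets, and let $e\in F$. The set $F_e=F\cap\bigcap_{i\in I(e)}H_i$ is a flat of $N|F$. It determines the pattern of $e$, because $I(e)=\{i:F_e\subseteq H_i\}$. A decreasing chain of flats of $N|F$ has at most $a$ strict steps, so $F_e$ is the intersection of $F$ with at most $a$ of the hyperplanes. Hence at most $(L+1)^a$ patterns occur in $F$.

We conclude that $2^L-1=O(L^{2b^2}(L+1)^a)$, so $L$ is bounded. □

**Lemma 9.** *There is a constant $K$ such that, if $M\in\mathcal{M}$, $R\ge1$ and $|X|\le R\lambda(M)$, then $t_M(X)\le KR\log 2R$.*

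*Proof.* By passing to $M\cdot X$, we may assume that $X=S$, that $M$ has positive rank, and that $R=n/\lambda(M)$. We use induction on $n$.

By Lemma 8 and the $\varepsilon$-net theorem, some set $T$ of at most $K_0R\log 2R$ elements meets every cut of size at most $2\lambda(M)$, where $K_0$ is a constant. Put $K=2K_0$. Either $M/T$ has rank zero, or $\lambda(M/T)>2\lambda(M)$ and its ratio lies between $1$ and $R/2$. In both cases the rank of $M$ is at most
$$|T|+K(R/2)\log 2R\le KR\log 2R.\qquad\square$$

The next lemma is the only place where our algorithms use randomness.

**Lemma 10.** *Fix $\alpha\ge1$. Given $M\in\mathcal{M}$ and $0<\eta<1$, we can compute, in time polynomial in $n$ and $\log(1/\eta)$, a list of cuts that with probability at least $1-\eta$ contains every cut of size at most $\alpha\lambda(M)$.*

*Proof.* We may assume that $M$ has positive rank. Write $\lambda=\lambda(M)$, and put
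$$\rho=\lceil K(\alpha+1)\log(2\alpha+2)\rceil,\qquad z=\lceil\lambda/\rho\rceil,\qquad\gamma=(\Delta+2)\ln(n+1).$$
By Lemma 9, every set of size at most $(\alpha+1)\lambda$ has co-rank at most $\rho$.

Fix a cut $C$ with $|C|\le\alpha\lambda$. Start with $X=C$. While $M\setminus X$ has a cut of size less than $\lambda/\rho$, add this cut to $X$. Each step increases $t_M(X)$. After $\rho$ steps we would have $|X|\le(\alpha+1)\lambda$ and $t_M(X)>\rho$, which is impossible. The process therefore ends with a set $X\supseteq C$ satisfying
$$|X|\le(\alpha+1)\rho z,\qquad t_M(X)\le\rho,\qquad\lambda(M\setminus X)\ge z.$$

A $\theta$-sample contains each element independently with probability $1-\exp(-\theta)$. It misses a set $Y$ with probability $\exp(-\theta|Y|)$, and parameters add when independent samples are united. Let $T$ be a $(2\gamma/z)$-sample.

We claim that $T-X$ spans $M\setminus X$ with probability at least $1/2$. We may regard $T-X$ as containing independent samples $T_0,\dots,T_{n-1}$ of $S-X$, where $T_i$ has parameter $\gamma/(2^iz)$. Suppose that, after contracting $T_0,\dots,T_{i-1}$ in $M\setminus X$, all cuts have size at least $2^iz$. By Lemma 8 and the Sauer–Shelah lemma, at most $(n+1)^\Delta$ of them have size less than $2^{i+1}z$. The probability that $T_i$ misses one of these is at most
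$$(n+1)^\Delta\exp(-\gamma)=(n+1)^{-2}.$$
So with probability at least $1/2$ all $n$ rounds succeed. Then no cut remains, since $2^nz>n$. This proves the claim.

Independently, $T$ misses $X$ with probability at least $\exp(-2\gamma(\alpha+1)\rho)=(n+1)^{-O(1)}$. When both events occur, $M/T$ has rank $t_M(X)\le\rho$, and $C$ is one of its cuts. Rounding the sampling probability to $O(\log n)$ binary digits preserves an inverse polynomial chance of this outcome.

The algorithm tries every $z\in\{1,\dots,n\}$ and draws $T$ repeatedly. Whenever $M/T$ has rank at most $\rho$, it lists all cuts of $M/T$, in time $n^{O(\rho)}$. Polynomially many repetitions reduce the probability of missing $C$ to $\eta2^{-n}$. There are at most $2^n$ cuts, so the lemma follows. □

## 3 Blocking all packings

In this section the costs are zero. Let $r_i$ and $t_i$ be the rank and co-rank functions of $M_i$. We start from the matroid union theorem.

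**Theorem 11** (Edmonds, Nash-Williams; see [22, Chapter 42])**.** *The rank of $U\subseteq S$ in $M_1\vee\dots\vee M_k$ is $\min\{|U-Y|+\sum_ir_i(Y):Y\subseteq U\}$.*

Define
$$t(X)=\sum_it_i(X),\qquad h(X)=|X|-t(X),\qquad\sigma=\min\{h(X):t(X)\ge1\}.$$
The function $h$ is submodular, and it is non-negative because a packing exists. We call $X$ **critical** if $t(X)\ge1$ and $h(X)=\sigma$. Every cut $C$ of $M_i$ satisfies $\sigma\le h(C)\le|C|-1$, so
$$\lambda(M_i)\ge\sigma+1\quad\text{for every }i.\tag{1}$$

**Lemma 12.** *The minimum transversals of the packings are exactly the $(\sigma+1)$-element subsets of critical sets. Two distinct inclusionwise maximal critical sets have at most $\sigma$ common elements.*

*Proof.* Apply Theorem 11 with $U=S-H$ and $X=S-Y$. It shows that $H$ is a transversal if and only if $|X-H|<t(X)$ for some $X\supseteq H$. Such a set has $t(X)\ge1$ and $|H|\ge h(X)+1\ge\sigma+1$. If $|H|=\sigma+1$, then $X$ is critical.

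Conversely, a critical set $X$ has at least $\sigma+1$ elements. Every subset $H$ of that size satisfies $|X-H|=t(X)-1$, so it is a transversal.

Now let $X$ and $Y$ be critical with $|X\cap Y|>\sigma$. Then $h(X\cap Y)\ge\sigma$, whether or not $t(X\cap Y)=0$. Submodularity gives $h(X\cup Y)\le\sigma$, so $X\cup Y$ is critical. □

The difficulty in computing $\sigma$ is the condition $t(X)\ge1$. This condition holds automatically for the supersets of a cut of some $M_i$. It is therefore enough to find one such cut inside a critical set.

**Theorem 13.** *There is a constant $\alpha$ with the following property. Let $(B_1,\dots,B_k)$ be any packing of $M_1,\dots,M_k\in\mathcal{M}$, and let $X$ be critical.*

*(i) If $|X|\le\alpha(\sigma+1)$, then for some $i$ the set $X$ contains a cut of $M_i$ of size at most $\alpha\lambda(M_i)$.*

*(ii) If $|X|>\alpha(\sigma+1)$, then for some $i$ the set $X$ contains a cut of $M_i$ that $(a+1)$-respects $B_i$.*

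*Proof.* Choose $\alpha\ge2$ so that
$$R/2>a(2K\log 2R+1)^b\quad\text{for every }R>\alpha.\tag{2}$$
This choice does not depend on $k$. Part (i) follows from $t(X)\ge1$ and (1).

For (ii), let $R=|X|/(\sigma+1)>\alpha$. Then $\sigma<|X|/R$ and $t(X)=|X|-\sigma>|X|/2$. Let $g_i$ be the excess of $B_i$ on $X$. Since the bases are disjoint,
$$\sum_ig_i\le|X|-t(X)=\sigma\le\frac2R\sum_it_i(X).$$
Hence there is an index $i$ with
$$t_i(X)\ge1\quad\text{and}\quad g_i\le 2t_i(X)/R.\tag{3}$$

**Case 1: $g_i=0$.** Then $B_i\cap X$ is a non-empty basis of $M_i\cdot X$. Each of its fundamental cuts lies in $X$ and has exactly one element in $B_i$.

**Case 2: $g_i\ge1$.** By (3), we have $t_i(X)\ge R/2$. By (1), we have $|X|\le R\lambda(M_i)$, so Lemma 9 gives $t_i(X)\le KR\log 2R$. Substituting this into (3) yields $g_i\le2K\log 2R$. Now (2) implies
$$|B_i\cap X|\ge t_i(X)\ge R/2>a(g_i+1)^b,$$
and Lemma 6 provides the cut. □

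**Corollary 14.** *Theorem 2 holds when all costs are zero.*

*Proof.* The algorithm has four steps.

1. Find a packing $(B_1,\dots,B_k)$ by the matroid union algorithm.
2. For every $i$, list the cuts of $M_i$ that $(a+1)$-respect $B_i$. Add the list given by Lemma 10 for $M_i$, with $\alpha$ from Theorem 13 and $\eta=2^{-n}/k$.
3. For every listed cut $C$, use submodular minimization to find the unique largest minimizer $X_C$ of $h$ among the supersets of $C$.
4. Return the distinct sets $X_C$ with the least value of $h$, and return this value plus one as $\tau$.

With probability at least $1-2^{-n}$, all calls to Lemma 10 succeed. Assume that they do.

Every $X_C$ satisfies $t(X_C)\ge1$, so $h(X_C)\ge\sigma$. If equality holds, then $X_C$ is a maximal critical set. Conversely, by Theorem 13, a maximal critical set $X$ contains a listed cut $C$. Then $X$ minimizes $h$ among the supersets of $C$, so $X=X_C$. The algorithm thus returns exactly the maximal critical sets, and Lemma 12 completes the proof. □

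*Proof of Corollary 3.* If a packing exists, use Corollary 14. Otherwise the minimum in Theorem 11 for $U=S$ is attained by some $Y\ne S$. Deleting any element of $S-Y$ then lowers the rank of the union. So there is a one-element cut, and we can find it by testing each element. □

### 3.1 A detour: cyclic edge-connectivity

For a node set $X$ of a graph, let $d(X)$ be the number of edges leaving $X$, and let $i(X)$ be the number of edges induced by $X$.

Consider three copies of the cographic matroid of a cubic graph. If $X$ induces a connected subgraph, then the value of $h$ on its edge set is
$$i(X)-3(i(X)-|X|+1)=d(X)-3,$$
and the condition $t\ge1$ says that the subgraph contains a cycle. This suggests a two-sided problem.

**Problem 15** (Cyclic edge-connectivity)**.** *Given a connected graph $G=(V,E)$, minimize $d(X)$ over the sets $X$ for which both $G[X]$ and $G[V-X]$ contain a cycle, or decide that no such set exists.*

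Polynomial algorithms are known for special classes, including cubic graphs [8] and regular graphs [18]. We have not found one for general graphs in the literature. As above, it is enough to guess a suitable part of each side. The uniqueness of light paths used below is familiar from the counting of near-minimum cycles [23].

**Theorem 16.** *Problem 15 can be solved in deterministic polynomial time.*

*Proof.* We allow loops and parallel edges, which form cycles of length one and two. Deleting a node of degree one or suppressing a node of degree two does not change the problem. If only one node remains, there is no feasible set. So we may assume that $\mu(v):=\deg(v)-2$ is positive for every node.

We have $d(X)=\mu(X)+2(|X|-i(X))$. Hence $d(X)\le\mu(X)$ if $X$ is the node set of a cycle, while
$$d(X)>\mu(X)\quad\text{if }X\ne\emptyset\text{ induces a forest.}\tag{4}$$
Suppose that the problem is feasible, with optimum $\kappa$.

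**Claim 17.** *The node set $U$ of every cycle satisfies $\mu(U)\ge\kappa$.*

*Proof.* There are two node-disjoint cycles. The node set of each is feasible, so its $\mu$-weight is at least $\kappa$. Thus $\mu(V)\ge2\kappa$.

If $\mu(U)<\kappa$, then $d(U)<\kappa$, so $V-U$ induces a forest. But $\mu(V-U)>\kappa>d(V-U)$, contradicting (4). •

For all nodes $u,v$, possibly equal, fix a $u$–$v$ path $P_{uv}$ of minimum $\mu$-weight. Every $u$–$v$ path of weight less than $\kappa/2$ equals $P_{uv}$, since otherwise the two paths would contain a cycle violating Claim 17. Let $\mathcal{P}$ consist of all unions of at most four node sets of paths $P_{uv}$.

Walk along any cycle until the total weight of the visited nodes first reaches $\kappa$. Remove the last node, and also the node at which the weight first reached $\kappa/2$. At most two paths remain, each of weight less than $\kappa/2$. Thus the node set of every cycle contains a member of $\mathcal{P}$ of weight at least $\kappa$.

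For every disjoint pair $P,P'\in\mathcal{P}$, compute a set $Y$ that minimizes $d(Y)$ subject to $P\subseteq Y\subseteq V-P'$. Return the best feasible set found, or report infeasibility if none is found.

For some pair, $P$ and $P'$ lie on opposite sides of an optimal solution and both have weight at least $\kappa$. Then $d(Y)\le\kappa\le\min\{\mu(Y),\mu(V-Y)\}$. By (4), both sides contain a cycle, so $Y$ is optimal. □

## 4 Blocking optimal packings

The minimum $c_i$-cost bases of $M_i$ are the bases of a matroid $M_i'$. If $\emptyset=S_0\subset S_1\subset\dots\subset S_m=S$ are the lower level sets of $c_i$, the greedy algorithm shows that
$$M_i'=\bigoplus_{j=1}^m(M_i|S_j)/S_{j-1}.\tag{5}$$
Hence $M_i'\in\mathcal{M}$, and we have a rank oracle for it. The following lemma extends the use of mandatory edges in [1].

**Lemma 18.** *If $M_1',\dots,M_k'$ have a packing, then their packings are exactly the optimal packings of $M_1,\dots,M_k$. Otherwise some element is used by every optimal packing.*

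*Proof.* The first statement holds because such a packing minimizes each term $c_i(B_i)$ separately.

For the second, minimize $\sum_ic_ix_i$ over vectors $x_i$ in the base polytopes of the $M_i$, subject to $\sum_ix_i(e)\le1$ for every $e\in S$. The feasible region is a face of a matroid intersection polytope on $k$ disjoint copies of $S$, so it is integral [22, Chapter 41].

Let $y(e)\ge0$ be optimal dual multipliers of the constraints $\sum_ix_i(e)\le1$. By complementary slackness, every optimal packing uses all elements with $y(e)>0$, and each of its bases $B_i$ has minimum $(c_i+y)$-cost in $M_i$. If the matroids $M_i'$ have no packing, then $y\ne0$, and the statement follows. □

*Proof of Theorem 2.* Test whether $M_1',\dots,M_k'$ have a packing. If they do, apply Corollary 14 to them.

Otherwise $\tau=1$ by Lemma 18. Return the single set $X_1$ of elements used by every optimal packing. An element belongs to $X_1$ exactly when forbidding it raises the minimum cost or leaves no packing. This can be tested by weighted matroid intersection. □

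### 4.1 Identical matroids

*Proof of Theorem 4.* We may assume that $\ell\ge3$, so $U_{2,\ell}$ is connected. The direct sum (5) then has no $U_{2,\ell}$-minor. Its minimum cut is the smallest of the minimum cuts of its summands, which are minors of $M$.

By Lemma 18, we may therefore assume that the costs are zero, that $M$ has no $U_{2,\ell}$-minor, and that a minimum cut $C_0$ of $M$ is known. Fix a packing $(B_1,\dots,B_k)$, and let
$$\beta=\max\{a+1,\lceil\ell K\alpha\log 2\alpha\rceil\}.$$

**Claim 19.** *Either $C_0$ is critical, or every critical set contains a cut that $\beta$-respects some $B_i$.*

*Proof.* Let $X$ be critical. If $t_M(X)=1$, then $h(X)=|X|-k\ge|C_0|-k=h(C_0)$, so $C_0$ is critical. If $|X|>\alpha(\sigma+1)$, then Theorem 13(ii) provides the cut.

It remains to consider $t_M(X)\ge2$ and $|X|\le\alpha(\sigma+1)$. Contract $M\cdot X$ to rank two. The result has fewer than $\ell$ parallel classes. Its non-loop elements outside a largest class form a cut of $M$ of size at most $(1-1/\ell)|X|$. By (1), we get $\sigma<(1-1/\ell)|X|$, and so
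$$k\,t_M(X)=|X|-\sigma>|X|/\ell.$$
The bases are disjoint, so (1) and Lemma 9 show that some $i$ satisfies
$$|B_i\cap X|\le|X|/k<\ell\,t_M(X)\le\ell K\alpha\log 2\alpha.$$
Every cut in $X$ therefore $\beta$-respects $B_i$. •

Run the algorithm of Corollary 14, but in Step 2 list only $C_0$ and the cuts that $\beta$-respect some $B_i$. This is deterministic. By the claim it finds a critical set, and Lemma 12 gives a minimum transversal. For regular matroids, the minimum cuts of the minors can be computed in polynomial time [24]. □

### 4.2 NP-hardness beyond the hypotheses

Known results rule out three natural extensions of Theorem 2, unless NP has randomized polynomial algorithms. The costs are zero in each case.

**All matroids over a prime field.** Finding a minimum cut of a matroid represented over $GF(p)$ is the minimum distance problem for linear codes, which is NP-hard [3, 25]. This class omits $U_{2,p+2}$. Hence omitting a uniform matroid is not sufficient.

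**All uniform matroids.** The truncations of graphic matroids form a minor-closed class. It contains no projective plane, since a simple graph in which every two edges lie in a triangle has at most three edges. Truncate the graphic matroid of a connected graph $(V,E)$ to rank $|V|-j+1$. An edge set meets every basis exactly when its deletion leaves at least $j$ components. Finding a smallest such set is NP-hard when $j$ is part of the input [13]. Hence omitting a matroid over each prime field is not sufficient either.

**Weights on the deleted elements.** Every transversal matroid of rank $k$ is a union of $k$ matroids of rank one. Every gammoid is a contraction of a transversal matroid, and both representations can be constructed in polynomial time [21]. Giving the contracted elements a large weight reduces the minimum cut problem for gammoids to the weighted version of Problem 1. The former is NP-hard ([19]; see also [1]). So the weighted version is NP-hard even for matroids of rank one.
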